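\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}
\begin{frontmatter}

\title{The Kolmogorov quotient of a Deep Neural Network. Structure, realization and the manifold property.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network pulls the metric of its output space back to a pseudodistance on its inputs. The main result of Benfenati and Marta states that, for smooth layers with weights of full rank, the Kolmogorov quotient of this pseudodistance is a smooth manifold and the base of a fiber bundle. We show that this fails for a softplus network of widths $2,2,2,1$, and we replace it with a theorem requiring no smoothness, rank or compactness hypothesis. For a network definable in an o-minimal structure, with image of dimension $r$, the quotient is bi-Lipschitz equivalent to an $r$-dimensional definable subset of $\R^{2r+1}$, and the projection is a trivial bundle over each of finitely many strata. The distortion and the number of strata are bounded independently of the weights. We prove a converse: the quotients of cubes are exactly the compact simply connected definable sets, and ReLU networks realize all their topological types. Finally, for fully connected networks with an analytic definable activation of positive derivative, we determine exactly which widths make the quotient a manifold, both for generic weights and for all weights of full rank.
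\end{abstract}

\begin{highlights}
\item The quotient has a Euclidean model whose distortion depends only on the architecture
\item For smooth networks it is the base of a smooth bundle off a set of lower dimension
\item Every compact simply connected polyhedron is the quotient of a ReLU network
\item The fully connected architectures whose quotient is a manifold are classified
\end{highlights}

\begin{keyword}
Neural Networks\sep Degenerate metrics\sep Reeb spaces\sep O-minimal structures\sep Lipschitz geometry
\end{keyword}
\end{frontmatter}

\section{Introduction}

A neural network provides its own way of measuring distances between data: a path of inputs is short if the output moves little along it. Benfenati and Marta \cite{BM1} formalized this idea by considering a sequence of maps
\begin{equation}\label{eq:seq}
M_0\xrightarrow{\ \Lambda_1\ }M_1\xrightarrow{\ \Lambda_2\ }\cdots\xrightarrow{\ \Lambda_n\ }M_n,
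\qquad \N=\Lambda_n\circ\cdots\circ\Lambda_1,
\end{equation}
and pulling back a Riemannian metric from $M_n$. Identifying the points of $M_i$ at pseudodistance zero gives a metric space $M_i/\!\sim_i$, the Kolmogorov quotient. Their main result \cite[Proposition 6 and Lemma 1]{BM1} assumes that every layer is a smooth embedding or submersion. It asserts that the quotient is a smooth manifold of dimension $\dim\N(M_0)$ and that the projection onto it is a smooth fiber bundle. The sequel \cite{BM3} builds on this result and extends the framework to piecewise differentiable layers.

The assertion is not correct as stated. In Example \ref{ex:main} we exhibit a network with five softplus nodes and weights of full rank whose quotient branches. This raises three questions: what kind of space the quotient is, which spaces occur, and for which networks it is a manifold.

We answer the first question for all continuous networks definable in an o-minimal structure, a class containing the usual feedforward, convolutional, residual and attention architectures. Theorem \ref{thm:structure} embeds the quotient in $\R^{2r+1}$, where $r=\dim\N(M_0)$, as a definable set of dimension $r$. This set has finitely many strata, over each of which the projection is a trivial bundle. The embedding is bi-Lipschitz, and one constant serves for all weights, however large or degenerate. For smooth networks, the conclusion of \cite{BM1} holds outside a closed set of lower dimension (Proposition \ref{prop:regular}).

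Theorem \ref{thm:converse} answers the second question when the inputs range over a cube: the only further restrictions are compactness and simple connectedness. Theorem \ref{thm:class} answers the third for fully connected networks with an activation such as the sigmoid or the softplus. For these two activations, the quotient is a manifold for almost all weights if and only if the minimal width is reached by the second layer, with no increase in width before it. Otherwise it fails to be a manifold on an open set of weights.

The closest earlier results come from tame geometry. On a compact domain our quotient is the Reeb space, namely the space of connected components of the fibers; its length metric is considered in \cite{MO}. Basu, Cox and Percival \cite{BCP} proved that the Reeb space of a definable map on a compact set is homeomorphic to a definable set, and observed that this is false without compactness. Walsberg \cite{Wals} proved that separable definable metric spaces are homeomorphic to definable sets. Neither result controls distances. For the inner distance of a set, which in our setting is the case of an inclusion map, Kurdyka and Orro \cite{KO} found an equivalent subanalytic distance. Bi-Lipschitz Euclidean models of this distance were built by Birbrair and Mostowski \cite{BiM} for compact semialgebraic sets, and by Costa, Grandjean and Michalska \cite{CGM} for closed definable sets. Theorem \ref{thm:structure} extends these models to degenerate pullbacks on arbitrary connected definable domains, uniformly in families. We borrow from \cite{BiM} the idea of using distances from quasi-convex pieces as coordinates, and from \cite{BFJ} the use of projections avoiding secant directions.

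On the side of neural networks, Nguyen, Mukkamala and Hein \cite[Theorems 3.10 and 3.11]{NMH} proved that decision regions are connected for non-increasing widths and weights of full rank, provided that the increasing activation is onto $\R$ or there is only one hidden layer. The same two alternatives appear in Theorem \ref{thm:class}, as part of a necessary and sufficient condition for the manifold property.

Section \ref{sec:prelim} collects the facts we use about definable sets, and Section \ref{sec:frame} fixes the setting. Section \ref{sec:general} contains the structure theorem and its converse. Section \ref{sec:appl} contains the counterexample and the classification of architectures. A construction from piecewise linear topology is deferred to the appendix.

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $B(p,t)$ for the open ball of center $p$ and radius $t$, and $\overline E$ for the closure of $E$. A function $\sigma:\R\to\R$ acts on vectors componentwise, and $\sigma^l$ is its $l$-th iterate. PL stands for piecewise linear. Simply connected spaces are non-empty and connected. Outside the appendix, manifolds have no boundary, as in \cite{BM1}.

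\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions in o-minimal geometry}

\begin{definition}
An o-minimal structure on the real field is a collection of subsets of the spaces $\R^d$, called definable sets, which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. Sets $E_\theta$ form a definable family if $\{(\theta,x): x\in E_\theta\}$ is definable, and maps form a definable family if their graphs do.
\end{definition}

We fix such a structure. The following facts are standard \cite{vdD,vdDM}.

\begin{enumerate}[label=(O\arabic*)]
\item \emph{Cells.} For every finite $p$, a definable set has a finite partition into $\mathcal C^p$ cells on which finitely many given definable maps are $\mathcal C^p$. Cells are connected $\mathcal C^p$ submanifolds, and the non-empty slices $E_\theta$ of a cell are cells. Definable sets are locally connected. The connected components of the members of a definable family are path-connected, are bounded in number, and form a definable family. Definable functions of one variable are piecewise monotone, with a number of pieces bounded in families.

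\item \emph{Dimension.} The dimension of a definable set is its topological dimension. It does not increase under definable maps. If the fibers of a definable map have dimension at most $j$, the dimension of the domain exceeds that of the image by at most $j$. The dimension of the members of a family depends definably on the parameter. If $E\neq\emptyset$, then $\dim(\overline E\setminus E)<\dim E$. A definable $\mathcal C^1$ map on a definable $\mathcal C^1$ manifold sends the points where its rank is less than $j$ to a set of dimension less than $j$.

\item \emph{Choice.} One can choose definably a point in each non-empty member of a definable family, and a representative in each class of a definable equivalence relation.

\item \emph{Triangulation and Hardt's theorem.} A definable set is definably homeomorphic to a union of open simplices of a finite complex, and to a compact polyhedron if it is compact. The target of a continuous definable map has a finite definable partition such that, over each piece $V$, the map is definably homeomorphic to a projection $V\times F\to V$.

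\item \emph{Good directions} \cite[Chapter 7, (4.2)]{vdD}. If $Z\subset\R^a$ is definable and $\dim Z<a$, then for a dense set of unit vectors $v$ every line parallel to $v$ meets $Z$ in a finite set.
\end{enumerate}

\subsection{Quasi-convex decompositions}

A set $E\subset\R^m$ is \emph{$\kappa$-quasi-convex} if any $p,p'\in E$ are joined in $E$ by a path of length at most $\kappa|p-p'|$. We use the following theorem of Kurdyka and Parusi\'nski \cite{KP}, also stated in \cite[Theorem 3.1]{CGM}.

\begin{proposition}\label{prop:KP}
There is $\kappa=\kappa(m)$ such that every definable family of subsets of $\R^m$ can be partitioned into finitely many definable families whose members are $\kappa$-quasi-convex.
\end{proposition}

\section{A geometric framework for definable networks}\label{sec:frame}

\subsection{General assumptions}

\begin{assumption}\label{as:main}
The maps $f_\theta:X_\theta\to\R^m$, $\theta\in\Omega$, form a definable family. Each $X_\theta\subset\R^d$ is non-empty and connected, and each $f_\theta$ is continuous.
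\end{assumption}

We usually omit $\theta$. A constant is \emph{uniform} if it does not depend on $\theta$. A single map is a family with one member.

\begin{definition}
For $x,y\in X$, let $\delta(x,y)$ be the infimum of the Euclidean lengths of $f\circ\gamma$, over the piecewise $\mathcal C^1$ paths $\gamma$ from $x$ to $y$ in $X$. We write $x\sim y$ if $\delta(x,y)=0$. The Kolmogorov quotient $Q=Q(f)$ is the set $X/\!\sim$ with the distance induced by $\delta$. We denote by $\pi:X\to Q$ the projection and by $\widetilde f:Q\to\R^m$ the $1$-Lipschitz map such that $f=\widetilde f\circ\pi$.
\end{definition}

For a smooth map on a manifold, $\delta$ is the pseudodistance of the pullback metric used in \cite{BM1}. For the inclusion of $X$ in $\R^d$, it is the \emph{inner distance} of $X$.

\begin{remark}
One may replace the Euclidean metric with any Riemannian metric on a submanifold of $\R^m$ containing $f(X)$. Near a given output the two notions of length are comparable, and a short path starting there stays nearby. Hence the classes and the topology of $Q$ do not change. Only our global bi-Lipschitz estimates require a metric uniformly comparable with the Euclidean one.
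\end{remark}

\subsection{Definable neural networks}

\begin{definition}
A definable architecture is a sequence \eqref{eq:seq} in which $M_0$ is a non-empty connected definable set, $M_i=\Lambda_i(M_{i-1})$, and the layers are continuous maps forming definable families indexed by the weights and biases $\theta$.
\end{definition}

For every $i$, the set $X=M_i$ and the map $f=\Lambda_n\circ\cdots\circ\Lambda_{i+1}$ satisfy Assumption \ref{as:main}, with $Q=M_i/\!\sim_i$ and $f(X)=\N(M_0)$. Uniform constants then depend only on the architecture.

\begin{example}
The real field with the exponential function is o-minimal \cite{Wil}. This covers sigmoid, hyperbolic tangent, softplus, softmax and ReLU layers, as well as convolutions, max pooling, skip connections and attention. The GELU is definable in the Pfaffian closure \cite{Spe}. Exchanging the roles of inputs and weights, Assumption \ref{as:main} also covers the map sending the weights of all layers to the outputs on a finite data set.
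\end{example}

\section{General results}\label{sec:general}

Assumption \ref{as:main} is in force throughout this section. Since $\delta$ is an infimum over all paths, we cannot apply o-minimality to it directly. We compare it with
\[
\rho(x,y)=\rho_f(x,y)=\inf\bigl\{t>0 : x \text{ and } y \text{ lie in the same connected component of } f^{-1}(B(f(x),t))\bigr\}.
\]
By (O1), $\rho$ is finite and definable in $(\theta,x,y)$. It need not be symmetric, but the definition gives
\begin{equation}\label{eq:rho}
|f(x)-f(y)|\le\rho(x,y),\qquad \rho(x,z)\le\rho(x,y)+\rho(y,z).
\end{equation}

\begin{proposition}\label{prop:compare}
There is a uniform constant $C_0$ such that $\rho\le\delta\le C_0\rho$. Consequently $\sim$ is definable, every class is a union of connected components of a fiber of $f$, and $\pi$ is continuous.
\end{proposition}

\begin{proof}
If $f\circ\gamma$ starts at $f(x)$ and has length less than $t$, it stays in $B(f(x),t)$. Hence $\rho\le\delta$.

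For the other inequality, put $\lambda=(\theta,x,t)$ and $E_\lambda=f^{-1}(B(f(x),t))$. Apply (O4) to the projection $(\lambda,z)\mapsto\lambda$, with $z\in E_\lambda$. We obtain a definable family of homeomorphisms $P\to E_\lambda$, where $P$ ranges over a finite list of unions of open simplices of finite complexes. Two points in one component of $P$ are joined in $P$ by a polygonal path whose inner vertices are distinct barycenters. These polygonal paths form a semialgebraic family. Their images therefore form a definable family of paths $\gamma$, joining within $E_\lambda$ any two points of one component of $E_\lambda$.

By (O1) there is a uniform $N$ such that each coordinate of each $f\circ\gamma$ has at most $N$ intervals of monotonicity. On each of them it varies by at most $2t$, so $f\circ\gamma$ has length at most $2mNt$. Moreover, after a finite subdivision, a definable path is on each open piece either constant or $\mathcal C^1$ with non-zero derivative. It is rectifiable, and its unit tangent has one-sided limits by monotonicity. Its parametrization by arc length is thus piecewise $\mathcal C^1$. This proves $\delta\le2mN\rho$.

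It follows that $x\sim y$ if and only if $\rho(x,y)=0$, which holds whenever $x$ and $y$ lie in a connected subset of a fiber. Finally, by local connectedness, the component of $x$ in $E_\lambda$ is a neighbourhood of $x$ in $X$, and on it $\delta(x,\cdot)\le C_0t$. Hence $\pi$ is continuous.
\end{proof}

We draw two consequences which will serve to compute quotients.

\begin{lemma}\label{lem:chart}
Let $O\subset\R^m$ be open and let $U$ be a connected component of $f^{-1}(O)$. Then $U$ is a union of classes and $\pi(U)$ is open in $Q$. If $f:U\to f(U)$ has connected fibers and a continuous section, then $\widetilde f:\pi(U)\to f(U)$ is a homeomorphism.
\end{lemma}

\begin{proof}
If $x\in U$, $B(f(x),t)\subset O$ and $\delta(x,y)<t$, then $y\in U$. This gives the first statement. Connectedness of the fibers makes $\widetilde f$ injective on $\pi(U)$, and the section followed by $\pi$ is a continuous inverse.
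\end{proof}

\begin{lemma}\label{lem:reduce}
\begin{enumerate}[label=\arabic*)]
\item Let $h:\R^m\to\R^{m'}$ be continuous and definable, with finite fibers. Then $Q(h\circ f)=Q(f)$ as topological spaces.
\item Let $s:X'\to X$ be a continuous definable surjection under which preimages of connected sets are connected. Then $s$ induces a bi-Lipschitz homeomorphism $Q(f\circ s)\to Q(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$. For every small $t>0$, the sphere of radius $t$ about $f(x)$ misses the fiber of $h$ through $f(x)$. On this sphere $|h-h(f(x))|\ge\varepsilon$ for some $\varepsilon>0$, so $\rho_{h\circ f}(x,y)<\varepsilon$ implies $\rho_f(x,y)\le t$. Conversely, by continuity of $h$ at $f(x)$, $\rho_{h\circ f}(x,y)$ is small when $\rho_f(x,y)$ is. Thus 1) follows from Proposition \ref{prop:compare}. So does 2), since its hypothesis gives $\rho_{f\circ s}(x,y)=\rho_f(s(x),s(y))$.
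\end{proof}

The next step is to cover the quotient with boundedly many pieces on which the output alone controls the distance.

\begin{proposition}\label{prop:sheets}
There are finitely many definable families of subsets $S_1,\dots,S_K$ of $X$ whose union meets every class, and such that
\[
\rho(s,s')\le\kappa\,|f(s)-f(s')|\qquad\text{for all } j \text{ and all } s,s'\in S_j.
\]
\end{proposition}

\begin{proof}
By (O3), choose a set $S$ of representatives of the classes, definably in $\theta$. It contains at most one point in each component of a fiber of $f$, so the fibers of $f|_S$ have uniformly bounded cardinality. Ordering each fiber lexicographically, we write $S$ as a finite union of images of definable sections of $f$, each defined on a subset of $\R^m$. By (O1), applied jointly in $\theta$ and the point of $\R^m$, we may subdivide the domains so that the sections are continuous. By Proposition \ref{prop:KP}, we may subdivide them again so that they are $\kappa$-quasi-convex. Let $S_j$ be the images of the resulting sections.

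For $s,s'\in S_j$, join $f(s)$ to $f(s')$ in $f(S_j)$ by a path of length at most $\kappa|f(s)-f(s')|$. The section lifts it to a continuous path from $s$ to $s'$, which gives the estimate.
\end{proof}

We also need to lower the dimension of an embedding with a loss independent of $\theta$.

\begin{lemma}\label{lem:project}
Let $Z_\theta\subset\R^q$ be a definable family of sets of dimension at most $r$. There are a uniform $c>0$ and a definable family of linear maps $L_\theta:\R^q\to\R^{2r+1}$ such that $c|z-z'|\le|L_\theta(z-z')|\le|z-z'|$ for $z,z'\in Z_\theta$.
\end{lemma}

\begin{proof}
It suffices to lower $q$ by one when $q>2r+1$. The set $D_\theta\subset S^{q-1}$ of the vectors $(z-z')/|z-z'|$, with $z\neq z'$ in $Z_\theta$, is symmetric and has dimension at most $2r$. We claim that there is a uniform $\varepsilon\in(0,1)$ such that, for each $\theta$, some unit vector is at distance at least $\varepsilon$ from $D_\theta$.

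Otherwise (O3) gives a definable map $t\mapsto\theta(t)$, $0<t<1$, with $D_{\theta(t)}$ being $t$-dense in the sphere. The set $E=\{(t,v):v\in D_{\theta(t)}\}$ has dimension at most $2r+1\le q-1$. But $\overline E\setminus E$ contains $\{0\}\times S^{q-1}$, which contradicts (O2).

Choose such a vector $v_\theta$ and an orthonormal basis of $v_\theta^\perp$, definably. For $u\in D_\theta$ we have $|\langle u,v_\theta\rangle|\le1-\varepsilon^2/2$. Hence the orthogonal projection of $u$ on $v_\theta^\perp$ has norm at least $\varepsilon/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:structure}
Let Assumption \ref{as:main} hold and put $r=\dim f(X)$.
\begin{enumerate}[label=\arabic*)]
\item There are a uniform constant $C$ and a definable family of continuous maps $\Phi:X\to\R^{2r+1}$ such that
\begin{equation}\label{eq:main}
C^{-1}\delta(x,y)\le|\Phi(x)-\Phi(y)|\le\delta(x,y)\qquad\text{for all }x,y\in X.
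\end{equation}
Thus $\Phi$ identifies $Q$ with the definable set $\Phi(X)$. This set has dimension $r$, and the fibers of $\widetilde f$ have uniformly bounded cardinality.
\item For every finite $p$, $Q$ is the disjoint union of a uniformly bounded number of definable $\mathcal C^p$ submanifolds of $\R^{2r+1}$, over each of which $\pi$ is a trivial topological bundle.
\item As $\theta$ varies, the quotients have finitely many homeomorphism types.
\end{enumerate}
\end{theorem}

\begin{proof}
Partitioning $\Omega$, we may assume that $r$ is constant. With the sets of Proposition \ref{prop:sheets}, define
\[
u_j(x)=\inf_{s\in S_j}\rho(x,s),\qquad \Psi=(f,u_1,\dots,u_K),
\]
where $u_j=0$ if $S_j$ is empty. The maps $\Psi$ form a definable family. By \eqref{eq:rho} and Proposition \ref{prop:compare}, $|u_j(x)-u_j(y)|\le\delta(x,y)$, so
\[
|\Psi(x)-\Psi(y)|\le\sqrt{K+1}\,\delta(x,y).
\]
In particular $\Psi$ is continuous.

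Conversely, let $\eta>|\Psi(x)-\Psi(y)|$. Choose $j$ and $s\in S_j$ with $x\sim s$. Then $u_j(x)=0$, so $u_j(y)<\eta$ and there is $s'\in S_j$ with $\rho(y,s')<\eta$. Since $f(s)=f(x)$,
\[
|f(s')-f(s)|\le|f(s')-f(y)|+|f(y)-f(x)|<2\eta.
\]
Therefore
\[
\delta(x,y)=\delta(y,s)\le C_0\bigl(\rho(y,s')+\rho(s',s)\bigr)\le C_0(1+2\kappa)\eta.
\]
Hence $\Psi$ induces a bi-Lipschitz homeomorphism $Q\to\Psi(X)$ with uniform constants.

The number of classes in a fiber of $f$ is at most the number of its components, which is uniformly bounded. So the coordinate projection $\Psi(X)\to f(X)$ has finite fibers, and $\dim\Psi(X)=r$ by (O2). Composing $\Psi/\sqrt{K+1}$ with the maps of Lemma \ref{lem:project} proves 1).

For 2), apply Hardt's theorem to the projection $(\theta,x,z)\mapsto(\theta,z)$ on the set $\{z=\Phi_\theta(x)\}$. Refine the resulting partition of its image into $\mathcal C^p$ cells and take the slices at $\theta$. These slices are the required submanifolds, because the graph of $\Phi_\theta$ is homeomorphic to $X_\theta$. For 3), apply Hardt's theorem to $(\theta,z)\mapsto\theta$ on the set $\{z\in\Phi_\theta(X_\theta)\}$.
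\end{proof}

The conclusion of \cite{BM1} can now be recovered away from a small set, with no hypothesis on the rank.

\begin{proposition}\label{prop:regular}
There is a closed definable set $\Sigma\subset Q$ of dimension less than $r$ such that $Q\setminus\Sigma$ is an $r$-dimensional manifold, whose points are connected classes. If $X=\R^d$ and $f$ is $\mathcal C^\infty$, we can choose $\Sigma$ so that $Q\setminus\Sigma$ is a $\mathcal C^\infty$ manifold, $\widetilde f$ is an immersion on it, and $\pi$ is a $\mathcal C^\infty$ fiber bundle over each of its components.
\end{proposition}

\begin{proof}
If $r=0$, then $Q$ is a point. Otherwise, partition $Y=f(X)$ into $\mathcal C^1$ cells over which $f$ is trivial. Remove from $Y$ the closures of the cells of dimension less than $r$ and the closures of the sets $\overline E\setminus E$, for all cells $E$. The remaining set $T$ is open in $Y$ and $\dim(Y\setminus T)<r$. Near each point of $T$, the set $Y$ coincides with one cell of dimension $r$. Put $\Sigma=\widetilde f^{-1}(Y\setminus T)$. It has dimension less than $r$, since $\widetilde f$ has finite fibers.

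Over a small connected open set $V\subset T$ we have $f^{-1}(V)\cong V\times F$. By Lemma \ref{lem:chart}, for each component $F_a$ of $F$ the set $\pi(V\times F_a)$ is open, $\widetilde f$ maps it homeomorphically onto $V$, and its points are the classes $\{p\}\times F_a$. Thus $\widetilde f:Q\setminus\Sigma\to T$ is a finite covering, which proves the first statement.

Let now $X=\R^d$ and let $f$ be $\mathcal C^\infty$. Its rank is at most $r$. By (O2), after removing from $T$ a closed set of lower dimension, the rank is exactly $r$ on $f^{-1}(T)$. The constant rank theorem and invariance of domain show that $T$ is a $\mathcal C^\infty$ submanifold and that $f:f^{-1}(T)\to T$ is a submersion. We lift the smooth structure of $T$ to $Q\setminus\Sigma$. It remains to show that the trivializations $V\times F$ can be taken smooth.

For $p\in T$, the function $|x|^2$ on $f^{-1}(p)$ attains its minimum and, by (O2), has finitely many critical values. The largest of them, $R(p)$, is a definable function. Shrinking $T$ as before, we may assume it continuous. Take a coordinate cube $V\subset T$ on which $R<R_0$ for some constant $R_0$. On $f^{-1}(V)$, the map $(f,|x|^2)$ is a submersion wherever $|x|^2\ge R_0$. With a partition of unity, we lift the coordinate vector fields of $V$ to smooth fields on $f^{-1}(V)$ which annihilate $|x|^2$ wherever $|x|^2\ge R_0+1$. Their integral curves are bounded, so they exist as long as their projections stay in $V$. Composing the flows gives a smooth trivialization, as in Ehresmann's theorem.
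\end{proof}

One may ask whether the singularities allowed by Theorem \ref{thm:structure} actually occur. The next result describes the quotients of cubes completely. That simple connectedness passes to Reeb spaces is known, see for instance \cite[Lemma 4.3]{CCDGS}; we include the short argument.

\begin{theorem}\label{thm:converse}
A metric space is bi-Lipschitz equivalent to $Q(f)$, for some continuous definable map $f$ on some cube $[0,1]^d$, if and only if it is bi-Lipschitz equivalent to a compact simply connected definable set $Z$ with its inner distance. If $Z$ is a polyhedron, $f$ can be taken to be a ReLU network with affine output layer, with input space either $[0,1]^d$ or $\R^d$.
\end{theorem}

\begin{proof}
Let $X$ be a cube and put $Z=\Phi(X)$, a compact definable set. By \eqref{eq:main}, the length of $\Phi\circ\gamma$ is at most that of $f\circ\gamma$. Thus $Z$ is quasi-convex, and its inner distance is comparable with $\delta$. Let $U_t$ be the component of $x$ in $f^{-1}(B(f(x),t))$. Since $\overline{U_t}\subset U_{t'}$ for $t<t'$, the class of $x$ equals $\bigcap_{t>0}\overline{U_t}$. It is a nested intersection of compact connected sets, hence connected. A lift of $\Phi$ to the universal cover of $Z$ is therefore constant on classes. As $\Phi$ is a quotient map, the lift induces a section of the universal cover. So $Z$ is simply connected.

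Conversely, let $Z$ be compact, simply connected and definable. By (O4) and Lemma \ref{lem:PL} in the appendix, there is a continuous definable surjection $f:[0,1]^d\to Z$ with connected fibers, which is PL if $Z$ is a polyhedron. Since $f$ is closed, preimages of connected sets are connected. Lemma \ref{lem:reduce}, applied to $f$ followed by the inclusion of $Z$, shows that $Q(f)$ is bi-Lipschitz equivalent to $Z$ with its inner distance.

By the same lemma, we may precompose $f$ with the nearest point retraction $\R^d\to[0,1]^d$, whose fibers are convex. In the PL case we obtain a continuous map on $\R^d$ which is affine on each of finitely many polyhedra covering $\R^d$. Every such map is computed exactly by a ReLU network \cite[Theorem 2.1]{ABMM}.
\end{proof}

\begin{remark}
By (O4), the quotients of ReLU networks on cubes are, up to homeomorphism, exactly the compact simply connected polyhedra. For $r\ge2$ these include the $r$-skeleton of the $(2r+2)$-simplex, which does not embed in $\R^{2r}$ by the van Kampen--Flores theorem. For such $r$, the dimension $2r+1$ in Theorem \ref{thm:structure} is therefore optimal, even for topological embeddings.
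\end{remark}

\section{Applications to Neural Networks}\label{sec:appl}

\subsection{A quotient which is not a manifold}

It is classical that the leaf space of a submersion may branch \cite{HR}. The following test detects branching in the metric quotient.

\begin{lemma}\label{lem:branch}
Let $X\subset\R^d$ be open and connected, and let $f:X\to\R^w$ be a definable $\mathcal C^1$ submersion. Suppose that $x\not\sim y$, that $f(x)=f(y)$, and that $x$ and $y$ are joined by a path $\gamma$ such that $f\circ\gamma$ lies in a straight line. Then $Q$ is not a topological manifold.
\end{lemma}

\begin{proof}
Suppose it is. Its dimension is $w$ by Theorem \ref{thm:structure}. Through every point of $X$ there is a local section of $f$. Followed by $\pi$, it is a continuous injection of an open subset of $\R^w$ into $Q$, so it has open image by invariance of domain. Hence $\widetilde f$ is locally injective. Since $Q$ is Hausdorff, the image of $\pi\circ\gamma$ contains an arc from $\pi(x)$ to $\pi(y)$. On this arc $\widetilde f$ is a continuous, locally injective map into a line, hence strictly monotone. This contradicts $f(x)=f(y)$.
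\end{proof}

\begin{example}\label{ex:main}
Let $\sigma(t)=\ln(1+e^t)$, $M_0=\R^2$ and
\[
\Lambda_1(x)=\sigma(x),\qquad
\Lambda_2(y)=\sigma(y_1+y_2-2,\ 2-y_1-2y_2),\qquad
\Lambda_3(z)=\sigma(z_1+z_2).
\]
All matrices of weights have full rank. The first two layers are embeddings, the third is a submersion, and each $M_i=\Lambda_i(M_{i-1})$ is diffeomorphic to a Euclidean space. Thus Assumptions 1--5 of \cite{BM1} hold.

The functions $u=y_1+y_2-2$ and $v=2-y_1-2y_2$ identify $M_0$ with the convex region $\{u+v<0,\ 2u+v>-2\}$, on which
\[
\N=\ln\bigl(1+(1+e^u)(1+e^v)\bigr).
\]
The points $(\ln3,-\ln4)$ and $(-\ln4,\ln3)$ lie in this region and both have output $\ln6$. Every path joining them crosses $u=0$, where $v<0$ and $\N<\ln5$. The two points are therefore inequivalent. By Lemma \ref{lem:branch}, $M_0/\!\sim_0$ is not a manifold.
\end{example}

\begin{remark}
The argument of \cite{BM1} takes the infimum defining $\delta$ to be attained when it is zero, and concludes that classes are connected. In the example, the level set $\N=\ln5$ misses $u=0$ and contains two arcs, one on each side of that line, which tend to the boundary point $(0,0)$. They are joined by arbitrarily short segments. So they belong to one class, which is disconnected.
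\end{remark}

\subsection{Architectures whose quotient is a manifold}

From now on we consider the fully connected networks of \cite{BM1} with a common activation.

\begin{assumption}\label{as:fc}
We have $M_0=\R^{d_0}$ and $\Lambda_i(x)=\sigma(A^{(i)}x+b^{(i)})$, with $A^{(i)}\in\R^{d_i\times d_{i-1}}$ and all $d_i\ge1$. The function $\sigma:\R\to\R$ is definable, analytic and not affine, and $\sigma'>0$.
\end{assumption}

We put $I=\sigma(\R)$, fix $\beta$ with $\sigma''(\beta)\ne0$, and let $\epsilon=\pm1$ be the sign of $\sigma''(\beta)$. Let
\[
w=\min_{0\le i\le n}d_i,\qquad k=\min\{i:d_i=w\}.
\]
We write $\N=\mathcal T\circ\mathcal H$. The \emph{head} $\mathcal H:\R^{d_0}\to\R^w$ consists of the first $k$ layers, and the \emph{tail} $\mathcal T:\R^w\to\R^{d_n}$ of the others. Either may be the identity.

\begin{definition}
The architecture is regular if $d_0\ge d_1\ge\cdots\ge d_k$ and, in addition, $I=\R$ or $k\le2$.
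\end{definition}

We first show that the tail generically plays no role.

\begin{proposition}\label{prop:tail}
For parameters of the tail in an open dense set of full measure, $\mathcal T$ has finite fibers. For these parameters and any head, $Q(\N)=Q(\mathcal H)$ as topological spaces.
\end{proposition}

\begin{proof}
Let $Z\subset\R^a$ be definable with $\dim Z\le b$. We claim that the linear maps $\R^a\to\R^b$ with finite fibers on $Z$ are dense. If $a\le b$, injective maps suffice. If $a>b$, a given map $A$ has a unit vector in its kernel. By (O5), there is a nearby unit vector $v$ such that the orthogonal projection $P$ on $v^\perp$ has finite fibers on $Z$. By induction on $a$, approximate $A|_{v^\perp}$ by a map $A'$ with finite fibers on $P(Z)$. Then $A'P$ is close to $A$ and has finite fibers on $Z$.

The image of $\R^w$ under any number of layers of the tail has dimension at most $w$, and all widths are at least $w$. Applying the claim one layer at a time, we see that the parameters for which $\mathcal T$ has finite fibers are dense. They form a definable set, so their complement and its closure have lower dimension. The last statement follows from Lemma \ref{lem:reduce}.
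\end{proof}

\begin{proposition}\label{prop:good}
If the architecture is regular and the weights of the head have full rank, then $\mathcal H$ is a trivial smooth bundle with fiber $\R^{d_0-w}$ over an open subset of $\R^w$ diffeomorphic to $\R^w$.
\end{proposition}

\begin{proof}
If $I=\R$ or $k\le1$, the head is a composition of surjective affine maps between Euclidean spaces and of diffeomorphisms, and the statement is clear. Let $k=2$ and $A=A^{(2)}$. The map $x\mapsto z=A^{(1)}x+b^{(1)}$ is onto $\R^{d_1}$, so it suffices to treat $z\mapsto A\sigma(z)$. Let $P$ be the orthogonal projection on $\Ker(A)$. We show that
\[
\Theta:\R^{d_1}\to A(I^{d_1})\times\Ker(A),\qquad\Theta(z)=(A\sigma(z),Pz),
\]
is a diffeomorphism. The argument is the one behind the mixed parametrization of exponential families \cite{BN}.

For $y\in I^{d_1}$, the function $J(z)=\sum_l\int_0^{z_l}(\sigma(t)-y_l)\,dt$ is strictly convex. It tends to $+\infty$ as $|z|\to\infty$, because each $y_l$ is a value of the strictly increasing function $\sigma$. Hence $J$ has exactly one critical point on each fiber of $P$. The critical point equation is $A\sigma(z)=Ay$, so $\Theta$ is bijective. A vector in the kernel of $d\Theta$ has the form $A^T\mu$ with $A\operatorname{diag}(\sigma'(z))A^T\mu=0$, which forces $\mu=0$. Thus $\Theta$ is a diffeomorphism. Its restriction to $\{Pz=0\}$ shows that $A(I^{d_1})$ is diffeomorphic to $\R^w$.
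\end{proof}

Regularity can fail in two ways. An increase in width produces a fold, and a third layer with a non-surjective activation produces branching.

\begin{proposition}\label{prop:fold}
Suppose that $d_{j-1}<d_j$ for some $j\le k$. Then $Q(\mathcal H)$ is not a topological manifold for a non-empty open set of parameters of the head.
\end{proposition}

\begin{proof}
Take the least such $j$ and put $p=d_{j-1}$. Then $j<k$ and $p>w$. Write $\mathcal H=G\circ\mathcal S$, where $\mathcal S$ consists of the first $j-1$ layers. For parameters $\theta'$ of full rank, $\mathcal S$ is a submersion, so the map $(\theta',x)\mapsto(\theta',\mathcal S(x))$ has open image. By Hardt's theorem there are a non-empty open set of parameters $\theta'$ and a ball $V\subset\R^p$ such that, for these parameters, $\mathcal S^{-1}(V)\cong V\times F$ over $V$, with $F\neq\emptyset$.

Use coordinates $(t,z)\in\R^{w-1}\times\R^e$ centered at the center of $V$, where $e=p-w+1\ge2$. The function
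\[
\varphi(z)=\epsilon\Bigl(\sum_{l=1}^e\sigma(\beta+z_l)+\sigma(\beta-z_1-\cdots-z_e)\Bigr)
\]
has a critical point at $0$, with positive definite Hessian form $|\sigma''(\beta)|\bigl(|z|^2+(\sum_l z_l)^2\bigr)$. Layer $j$ has at least $p+1=(w-1)+(e+1)$ nodes, so it can compute $\sigma(t)$ and the $e+1$ terms of $\varphi$. Setting unused weights to zero, we find parameters for which $G$ equals
\[
G^0(t,z)=\bigl(\sigma^{k-j+1}(t),\ \sigma^{k-j}(\varphi(z))\bigr).
\]

For all nearby parameters, the first $w-1$ components of $G$ together with $z$ are coordinates near the origin. In these coordinates, the last component has a non-degenerate minimum in $z$ at a point near the origin. By the Morse lemma with parameters, there are local coordinates about this point and about its image in which $G(t,z)=(t,|z|^2)$.

For small $\eta$, let $U=\{|t|<\eta,\ |z|^2<\eta\}$ and $O=\{(t,s):|t|<\eta,\ |s|<\eta\}$ in these coordinates. The closure of $U$ is compact in the chart and in $V$, and $\overline U\cap G^{-1}(O)=U$. So $U$ is a component of $G^{-1}(O)$. If $F_0$ is a component of $F$, then $U\times F_0$ is a component of $\mathcal H^{-1}(O)$. On it the fibers of $\mathcal H$ are connected, because $e\ge2$. There is also a continuous section, given by $z=(\sqrt s,0,\dots,0)$ and a fixed point of $F_0$. By Lemma \ref{lem:chart}, $Q(\mathcal H)$ has an open subset homeomorphic to $O\cap\{s\ge0\}$. This set is not locally Euclidean along $s=0$.
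\end{proof}

\begin{proposition}\label{prop:branch}
Suppose that $d_0\ge\cdots\ge d_k$, $k\ge3$ and $I\ne\R$. Then $Q(\mathcal H)$ is not a topological manifold for a non-empty open set of parameters of the head.
\end{proposition}

\begin{proof}
Write $\mathcal H=G\circ\Lambda_1$ and $a=d_1$. If $A^{(1)}$ has full rank, $\Lambda_1$ is a trivial bundle with connected fiber over $D=I^a$. By Lemma \ref{lem:reduce}, $Q(\mathcal H)$ is homeomorphic to $Q(G|_D)$. Absorbing an affine change of coordinates into $\Lambda_2$, we may assume that $D=(0,3)^a$ or $D=(0,\infty)^a$.

Put $s=y_1+\cdots+y_a$ and $u(s)=\sigma^{k-3}(s)-\sigma^{k-3}(1)$. The function
\[
h(s)=\sigma\bigl(\epsilon\,\sigma(\beta+u(s))+\epsilon\,\sigma(\beta-u(s))\bigr)
\]
has a strict local minimum at $s=1$. Since $d_{k-1}\ge w+1$, there are parameters for which $G$ equals
\[
G^0(y)=\bigl(\sigma^{k-1}(y_1),\dots,\sigma^{k-1}(y_{w-1}),\ h(s)\bigr).
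\]
Choose $0<s_-<1<s_+<2$ and $\lambda$ with $h(1)<\lambda<\min\{h(s_-),h(s_+)\}$. For small $\eta>0$, the segment
\[
\gamma^0(s)=(\eta,\dots,\eta,s-(a-1)\eta),\qquad s_-\le s\le s_+,
\]
lies in $D$. The first $w-1$ components of $G^0$ are constant along it.

Now take parameters of full rank close to those of $G^0$. They form a non-empty open set, and for them $G$ is a submersion. In the coordinates $(y_1,\dots,y_{a-1},s)$, apply the implicit function theorem along $\gamma^0$ to the variables $y_1,\dots,y_{w-1}$. We obtain a path $\gamma$ in $D$, close to $\gamma^0$ and still parametrized by $s$, along which $G_1,\dots,G_{w-1}$ are constant. If $w=1$, we simply take $\gamma=\gamma^0$. For close enough parameters,
\[
G_w(\gamma(s_\pm))>\lambda>\max_{W}G_w,
\]
where $W$ is the compact simplex $\{y\in[0,\infty)^a:s=1\}$.

By continuity there are $s'<1<s''$ such that $G(\gamma(s'))=G(\gamma(s''))$, with last component $\lambda$. Every path in $D$ joining $\gamma(s')$ to $\gamma(s'')$ meets $W$. Their pseudodistance is therefore at least $\lambda-\max_WG_w>0$. Since $G\circ\gamma$ lies in a line, Lemma \ref{lem:branch} applies.
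\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:class}
Let Assumption \ref{as:fc} hold and put $Q=M_0/\!\sim_0$.
\begin{enumerate}[label=\arabic*)]
\item If the architecture is regular, then for an open dense set of parameters of full measure there are a homeomorphism $Q\cong\R^w$ and a diffeomorphism $M_0\cong\R^w\times\R^{d_0-w}$ which turn $\pi$ into the projection on the first factor.
\item If the architecture is not regular, there is a non-empty open set of parameters, all with weights of full rank, for which $Q$ is not a topological manifold.
\item $Q$ is a topological manifold for all biases and all weights of full rank if and only if the architecture is regular and either $w=1$ or $d_k\le d_{k+1}\le\cdots\le d_n$. In this case, for all such parameters, $Q$ is a smooth manifold of dimension $\dim\N(M_0)$ and $\pi$ is a trivial smooth bundle.
\end{enumerate}
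\end{theorem}

\begin{proof}
Statement 1) follows from Propositions \ref{prop:tail} and \ref{prop:good} and Lemma \ref{lem:chart}. Statement 2) follows from Propositions \ref{prop:tail}, \ref{prop:fold} and \ref{prop:branch}, since weights of full rank are open and dense.

For 3), we may assume by 2) that the architecture is regular. If $d_k\le\cdots\le d_n$, a tail of full rank is injective. If $w=1$, the tail is an analytic definable map of one variable, so it is constant or has finite fibers. When the tail has finite fibers, the conclusion of 1) holds by Lemma \ref{lem:reduce} and Proposition \ref{prop:good}. When it is constant, $Q$ and $\N(M_0)$ are points.

It remains to treat the case in which $w\ge2$ and $d_j>d_{j+1}$ for some $j\ge k$. Take the least such $j$, and let $i$ be the least index after $k$ with $d_i>w$, so that $k<i\le j$. Choose any weights of full rank in the first $i-1$ layers. Their composition is a trivial bundle with connected fiber over a connected open set $U\subset\R^w$. After a translation, $0\in U$.

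Put $\tau(t)=\sigma(\beta+t)-\sigma(\beta)$. Whatever their weights, suitable biases turn the remaining layers into $x\mapsto\tau(A^{(l)}x)$, up to translations of the coordinates. We take each of these matrices to have ones on the main diagonal and zeros elsewhere, with two exceptions. Denoting by $e_l$ the coordinate row vectors, row $w+1$ of $A^{(i)}$ is $e_1+e_2$, and the rows of $A^{(j+1)}$ are
\[
e_1,\quad e_{w+1}-e_2,\quad e_3,\dots,e_w,\quad e_{w+2},\dots,e_{d_{j+1}+1}.
\]
All these matrices have full rank. Since $\tau(0)=0$, the output is $\tau^{n-j}(G(x),0)$, where $\psi=\tau^{j-i+1}$ and
\[
G(x)=\bigl(\psi(x_1),\ \psi(x_1+x_2)-\psi(x_2),\ \psi(x_3),\dots,\psi(x_w)\bigr).
\]
By Lemma \ref{lem:reduce}, $Q$ is homeomorphic to $Q(G|_U)$.

By the chain rule, $\psi''(0)$ is a sum of non-zero terms with the sign of $\tau''(0)$. Hence $\psi'(x_1+x_2)\neq\psi'(x_2)$ at some point of $U$, and there the Jacobian of $G$ is invertible. By Theorem \ref{thm:structure}, $\dim Q=w$. The closed set $\{\widetilde G_1=0\}$ disconnects $Q$, because $G_1$ takes both signs on $U$. This set is mapped with finite fibers into $\{(0,0)\}\times\R^{w-2}$, so its dimension is at most $w-2$. A connected $w$-dimensional manifold cannot be disconnected by a subset of dimension at most $w-2$ \cite[Theorem IV 4 and its corollaries]{HW}. Thus $Q$ is not a manifold.
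\end{proof}

\begin{example}
With the sigmoid activation, the widths $784,128,10$ give a quotient homeomorphic to $\R^{10}$ for all weights of full rank. The widths $784,256,128,10$ and $784,1024,10$ each give a quotient which is not a manifold on an open set of weights.
\end{example}

\section{Conclusions}

The quotient introduced in \cite{BM1} is in general a stratified space. For every definable architecture it has the expected dimension and a Euclidean model whose distortion is bounded over all weights. For smooth networks it is the base of a smooth bundle off a set of lower dimension. On cubes, every compact simply connected definable set occurs. For the networks of Assumption \ref{as:fc}, the original statement holds precisely for the architectures listed in part 3) of Theorem \ref{thm:class}.

Two questions are left open here. The constant in Theorem \ref{thm:structure} comes from finiteness arguments, and we have not estimated its growth with the number of nodes. We have also not characterized the non-compact spaces which arise as quotients of $\R^d$.

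\appendix
\section{Monotone maps onto polyhedra}

A continuous surjection between compact polyhedra is \emph{monotone} if its fibers are connected. Preimages of connected sets are then connected, so compositions of monotone maps are monotone. Walsh \cite{Walsh} constructed continuous monotone maps from manifolds onto polyhedra under a condition on fundamental groups. We need a definable map, and we construct a PL one.

We use the following facts from \cite{RS}. A compact polyhedron in $\R^d$ has a regular neighbourhood, which is a compact PL manifold with boundary collapsing to it. Boundaries of PL manifolds have collars. A compact simply connected PL manifold of dimension $d\ge6$ is PL homeomorphic to a ball with finitely many handles of index at least two attached in succession. The last fact is the elimination of $0$-handles and $1$-handles \cite[Chapter 6]{RS}, applied to the complement of an open ball, viewed as a cobordism on the boundary sphere of that ball.

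\begin{lemma}\label{lem:PL}
Every compact simply connected polyhedron $Z$ is the image of a cube under a monotone PL map.
\end{lemma}

\begin{proof}
An elementary collapse removes a ball $E\times[0,1]$ attached along $E\times\{0\}$, and the projection on $E\times\{0\}$ gives a monotone PL retraction. Hence every collapse gives a monotone PL map. Let $W$ be a regular neighbourhood of $Z$ in $\R^d$, with $d\ge6$. It is simply connected and maps monotonically onto $Z$. By the handle decomposition above, it suffices to find a monotone PL map $W'\to W''$ whenever $W''$ is obtained from a PL manifold $W'$ by attaching a handle $D^j\times D^{d-j}$, with $j\ge2$, along $E=S^{j-1}\times D^{d-j}\subset\partial W'$.

Triangulate $S^{j-1}$, order its vertices, and regard $D^j$ as the cone over it with apex $o$. The standard triangulation of $S^{j-1}\times[0,1]$ consists of the joins $(\alpha\times\{0\})*(\alpha'\times\{1\})$ and their faces, where the vertices of $\alpha$ and $\alpha'$ together span a simplex and $\max\alpha\le\min\alpha'$. Define a simplicial map $c:S^{j-1}\times[0,1]\to D^j$ by $c(v,0)=v$ and $c(v,1)=o$ on vertices. Its fiber over $x\in S^{j-1}$ is the point $(x,0)$. Its fiber over $o$ is $S^{j-1}\times\{1\}$, which is connected since $j\ge2$. Its fiber over an interior point of $\alpha*o$ is homeomorphic to the union of the simplices $\alpha'$ admissible for $\alpha$. This union is a cone with apex $\max\alpha$, hence connected. Thus $c$ is monotone.

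The manifold $W'$ is PL homeomorphic to $W'\cup(\partial W'\times[0,1])$, which collapses to $W'\cup(E\times[0,1])$. The map equal to the identity on $W'$ and to $c\times\mathrm{id}$ on $E\times[0,1]$ is a monotone PL map from this polyhedron onto $W''$. Composing these three maps concludes the proof.
\end{proof}

\end{document}
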